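# Buffering Versus Switching in Multichannel Opportunistic Spectrum Access MAC Protocols with Correlated Primary Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ cognitive radio nodes that reserve $M_C$ data channels through an Aloha control channel. When a primary user appears, a node either waits on its channel (buffering) or gives it up and competes again (switching). The advantage observed for buffering has been attributed to identical, memoryless channels. We show that for saturation throughput neither property is needed.

Suppose that free channels are assigned uniformly at random, packet lengths are geometric with mean at least two timeslots, and the access probability is at most $1/2$. If $M_C\le N$, buffering then dominates every rule for giving up channels and competing again, under every primary activity process, even if the rule knows the future activity. If $M_C>N$, switching can win by an arbitrarily large factor.

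We then add queues. For memoryless channels and $M_C\ge N$, the per-node saturation throughput is the stability threshold of each protocol. With memory the ranking can reverse. We construct periodic primary activity under which switching is stable while buffering starves one of its identical nodes, at an arbitrarily small fraction of its saturation throughput.

## I. Introduction

In opportunistic spectrum access (OSA), a cognitive radio node must stop transmitting when a primary user (PU) claims its channel. The medium access control (MAC) protocol then decides whether the node waits or moves. Azarfar, Frigon and Sansò [1] compared the two options in a multi-user network with an Aloha control channel and found lower delay under buffering. They explain this by their channel model: if PU presence is independent across timeslots and identically distributed across channels, a new channel is no more promising than the old one. They leave channels with memory for future work.

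For saturated traffic, Markov chain models of these protocols appear in [2], [3]. The numerical comparison in [3], also for memoryless channels, generally favors buffering. Work on channels with memory points the other way. For a single link, switching becomes preferable once the mean interruption exceeds a threshold [4]. For a single user sensing identical, positively correlated channels, it is optimal to leave a busy channel [5]. The multi-user study [6] derives stay-or-switch thresholds for a user facing an averaged level of congestion. These results suggest that long PU activity should make switching the better protocol.

Our objective is to determine how much memory it takes for switching to win when the interaction between nodes is treated exactly. The single-link view misses one effect: a node waiting on a blocked channel keeps that channel off the list of free channels. When it leaves, the network gains a competitor, but the list gains a useless entry. With random assignment and $M_C\le N$, the extra competitor never makes up for the extra entry.

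The contributions are as follows. Unless stated otherwise, free channels are assigned uniformly at random.

1. For $M_C\le N$ and under the mild condition (2) below, no amount of memory lets switching win in saturation (Theorem 1). The same holds for lists ranked by any PU information if the access probability is at least $1/(N-M_C+2)$. This threshold is sharp for $M_C\ge2$.
2. For every $M_C>N$, switching wins in saturation when packets are long and the channels are slowly varying two-state Markov chains. We compute the limiting gain (Theorem 2).
3. For memoryless channels and $M_C\ge N$, we find the stability threshold of both protocols (Theorem 3). In the default setting $M_C=N$ of [1], and under (2), this proves that buffering supports strictly more traffic.
4. For every $N,M_C\ge2$, there is periodic PU activity under which buffering is unstable far below its saturation throughput while switching is stable (Theorem 4).

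The last two results go beyond the usual dominant-system comparison for Aloha [7], [8]. Here a dummy packet can help the other nodes by keeping its owner off the control channel, so that comparison does not apply. Saturation throughput is also known to be an unreliable guide to stability for CSMA on conflict graphs [9], but in Theorem 4 all nodes are identical and fully connected.

Section II gives the model. Sections III and IV treat saturated traffic, and Section V treats queues. Section VI works out examples that test the hypotheses, and Section VII concludes. Table I collects the notation.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $N$, $M_C$ | Numbers of nodes and data channels |
| $p$ | Aloha access probability |
| $1/q$ | Mean packet length |
| $\eta$, $\eta_C$ | Capture probabilities on data and control channels |
| $a=q\eta$ | Completion probability in an unblocked slot |
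| $s(g)$ | Success probability with $g$ competitors |
| $p_c$ | Probability that a channel is blocked |
| $\lambda$, $Q_i$ | Arrival probability per node, backlog of node $i$ |
| $\Theta_B$, $\Theta_S$ | Saturation throughputs of buffering and switching |

## II. System Model

We use the slotted model of [1], with $0<p<1$ and $a,\eta_C>0$. In each slot, PUs block some of the channels, possibly including the control channel. The PU activity may be any process that does not react to the network. It is *memoryless* if every channel is blocked independently in every slot with probability $p_c\in(0,1)$.

A node that has a packet but no channel is a *competitor* and sends a request with probability $p$. If the control channel is unblocked, a competition among $g$ nodes has a winner with probability

$$s(g)=\eta_C\,g\,p(1-p)^{g-1}. \tag{1}$$

The winner receives the first channel on the list of unreserved channels and holds it from the next slot. If the list is empty, it receives a channel released at the end of the current slot, if there is one. We call this a *handover*. Packet lengths are geometric, so a node holding an unblocked channel completes its packet with probability $a$. It then releases the channel.

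The order of the list is immaterial in [1], but it matters once channels have memory. We consider two kinds of list:

- A *uniform list* is ordered uniformly at random in each slot.
- A *ranked list* follows, in each slot, an ordering of the data channels that is an arbitrary function of the whole PU trajectory. Examples are a fixed order and "unblocked channels first".

A *handoff rule* selects, at the start of each slot, some nodes that give up their channels. These nodes compete in the same slot, and their channels return to the list. The rule may be randomized and may use the network's past and the whole PU trajectory. It does not see residual packet lengths or the protocol's future random choices. *Buffering* never selects a node. *Switching* selects exactly the nodes whose channels are blocked.

Theorem 1 uses the condition

$$a+\max_{1\le g\le N}s(g)\le1. \tag{2}$$

Since $gp(1-p)^{g-1}\le1/2$ for $g\ge2$, it holds whenever $p\le1/2$ and $q\le1/2$.

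In *saturation*, every node always has a packet. The saturation throughput is the long-run expected number of completions per slot, starting with no reservations. In the unsaturated network, each node independently receives a packet with probability $\lambda\in(0,1)$ in each slot, and $Q_i$ includes the packet in service. The network is *stable* if, starting empty,

$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\sum_i E[Q_i(u)]<\infty.$$

By Little's law, this expresses finiteness of the average system time.

## III. Buffering MAC Protocol: Saturation Analysis

**Theorem 1.** *Let $M_C\le N$ and assume (2). Suppose that the list is uniform, or that it is ranked and $p\ge1/(N-M_C+2)$. For any PU activity and any handoff rule, the saturated buffering network can be coupled with the saturated handoff network so that every completion in the handoff network is matched by a completion under buffering, on the same channel and in the same slot. In particular, $\Theta_S\le\Theta_B$.*

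### A. Reservation Probability of a Channel

For a set $A$ of reserved channels and a channel $m\notin A$, let $x_m(A)$ be the probability that $m$ is reserved in the current slot. Under the hypotheses of the theorem,

$$x_m(R)\le x_m(A)\qquad\text{whenever }R\subseteq A\text{ and }m\notin A. \tag{3}$$

Both sides vanish if the control channel is blocked, so assume that it is not. For a uniform list and $|A|=k<M_C$,

$$x_m(A)=\frac{s(N-k)}{M_C-k}=\eta_C\,p\,(1-p)^{N-k-1}\Big(1+\frac{N-M_C}{M_C-k}\Big).$$

This is nondecreasing in $k$ because $N\ge M_C$.

For a ranked list, $x_m(R)=0$ unless $m$ is the first channel outside $R$. In that case it is also the first channel outside $A$, and we need $s(N-|R|)\le s(N-|A|)$. Both arguments are at least $N-M_C+1$. In that range $s(g+1)/s(g)=(1+1/g)(1-p)\le1$, which proves (3).

### B. Coupling

Inequality (3) is the attractiveness property used to couple spin systems [10]. In slotted time there is a further difficulty, because buffering might release a channel in the very slot in which the other network reserves it. We avoid this with the weighted form of Hall's marriage theorem.

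**Lemma 1** ([11], [12]). *A random element $Y$ of a finite set and a random subset $Z$ of that set can be coupled so that $Y\in Z$ if and only if $P(Y\in T)\le P(Z\cap T\ne\emptyset)$ for every subset $T$.*

*Proof of Theorem 1.* Condition on the PU trajectory. Let $A_t$ and $H_t$ be the reserved sets at the start of slot $t$ under buffering and under the handoff rule. We maintain $H_t\subseteq A_t$ by induction. Write $A=A_t$, and let $R\subseteq H_t$ be the set that the rule retains.

If $R=A$, the two networks have the same transition law for the reserved set, and we give them the same outcome.

If $R\ne A$, the handoff network has a free channel and makes no handover. Use the same completion events on $R$ in both networks. Let $Y$ be the channel newly reserved in the handoff network, with $Y=*$ if there is none. Let $Z$ consist of

- the symbol $*$;
- the channels of $A\setminus R$ on which buffering does not complete a packet;
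- the channel outside $A$ that buffering reserves, if any.

Each of $Y$ and $Z$ is independent of the completions on $R$. To apply Lemma 1, it suffices to consider sets $T$ of channels outside $R$. If $T$ meets $A\setminus R$, then (2) gives

$$P(Z\cap T\ne\emptyset)\ge1-a\ge s(N-|R|)\ge P(Y\in T).$$

Otherwise $T$ is disjoint from $A$, and (3) gives

$$P(Z\cap T\ne\emptyset)=\sum_{m\in T}x_m(A)\ge\sum_{m\in T}x_m(R)=P(Y\in T).$$

We can therefore draw $(Y,Z)$ with $Y\in Z$, independently of the completions on $R$. The remaining details of each network's transition are drawn from their conditional laws. A handover under buffering only enlarges its reserved set, so $H_{t+1}\subseteq A_{t+1}$. All completions of the handoff network occur on $R$, where they are shared. ∎

*Remark.* The restriction on $p$ for ranked lists disappears if the buffering network uses access probability $1/g$ when $g$ nodes compete. Its success probability $\eta_C(1-1/g)^{g-1}$ is then at least $s(g')$ for all $g'\ge g\ge1$, which replaces (3). The argument with Lemma 1 applies whenever $R$ omits a channel. When $R$ contains every channel, we couple the competitions so that buffering has a winner whenever the handoff network does.

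## IV. Switching MAC Protocol: Gain from Spare Channels

One channel more than the number of nodes is enough to change the answer. Let the data channels be independent stationary two-state Markov chains. In each slot, a channel keeps its state with probability $1-\varepsilon$. Otherwise its state is redrawn, and it is blocked with probability $p_c\in(0,1)$. The control channel remains memoryless. The case $\varepsilon=1$ is the model of [1].

**Theorem 2.** *In this model, let $M_C>N$, let the list be uniform, and let $G$ be binomial with parameters $M_C$ and $1-p_c$. For every $p$,*

$$\lim_{a\to0}\ \lim_{\varepsilon\to0}\frac{\Theta_S}{\Theta_B}=\frac{E[\min(N,G)]}{E[(G+N-M_C)^+]}>1. \tag{4}$$

*As $p_c\to1$, this ratio has order $(1-p_c)^{-(M_C-N)}$.*

*Proof.* First freeze the data channels, with $G$ of them unblocked. Each network is then a finite Markov chain.

Under buffering, a blocked channel is never released. Hence $\min(N,M_C-G)$ nodes eventually hold blocked channels forever, and $n=(G+N-M_C)^+\le G$ nodes circulate on the others. Under switching, put $n=\min(N,G)$. In either case, the circulating nodes can always reach the state in which none of them holds a channel. The throughput $\theta(G)$ therefore does not depend on the initial state.

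Let $K\le n$ be the number of reserved unblocked channels in steady state. When $K<n$, there is a competitor and a free unblocked channel. Such a channel is then reserved with probability at least some $\beta>0$ independent of $a$. Flow balance gives $\beta P(K<n)\le aN$. Thus $\theta(G)/a=E[K]\to n$ as $a\to0$.

Now let the channels vary. They stay constant over a window of $L$ slots with probability at least $1-M_CL\varepsilon$. The frozen $L$-slot throughput tends to $\theta(G)$ uniformly over the finitely many initial states. Letting $\varepsilon\to0$ and then $L\to\infty$ gives $\Theta\to E[\theta(G)]$, which proves the equality in (4).

Finally, $\min(N,G)\ge(G+N-M_C)^+$, with strict inequality at $G=1$. As $p_c\to1$, the two expectations have orders $1-p_c$ and $(1-p_c)^{M_C-N+1}$. ∎

## V. Queue Stability Analysis

The list is uniform throughout this section.

### A. Memoryless Primary Users

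**Theorem 3.** *Let the PU activity be memoryless and $M_C\ge N$. For either protocol, with saturation throughput $\Theta$, the network is stable if $\lambda<\Theta/N$ and unstable if $\lambda>\Theta/N$. If $M_C=N$ and (2) holds, then $\Theta_S<\Theta_B$.*

#### 1) A common description

As in [1], we observe the switching network just after the data channels are sensed. Call a node *busy* if it holds a channel. Since $M_C\ge N$, a winner always finds a free channel. Both protocols then have the following form.

- Among $g$ competitors, each becomes busy with probability $w(g)$, and these events are disjoint.
- Independently, each busy node leaves its channel with probability $\nu$.
- A node that leaves has completed its packet with probability $\kappa$.

| | $w(g)$ | $\nu$ | $\kappa$ |
|---|---|---|---|
| Buffering | $(1-p_c)s(g)/g$ | $a(1-p_c)$ | $1$ |
| Switching | $(1-p_c)^2s(g)/g$ | $a+(1-a)p_c$ | $a/\nu$ |

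Put $w_0=\min_{1\le g\le N}w(g)$ and $\lambda^*=\Theta/N\le\nu$. In saturation, the set of busy nodes is a finite chain with one recurrent class. By symmetry, each node completes packets at rate $\lambda^*$.

Suppose that $\lambda>\lambda^*$. In saturation, arrivals minus completions then grow linearly at every node. Starting from large enough backlogs, there is a positive probability that no queue ever empties and all queues grow linearly. Such backlogs are reachable from the empty state, so the network is unstable. From now on, let $\lambda<\lambda^*$.

#### 2) Comparing two nodes

Call a node *away* if it is busy or empty. Let $X_i$ count the changes of node $i$ between competing and being away. Two nodes are *in phase* if both compete or both are away. We write $\Delta$ for a one-slot increment.

**Lemma 2.** *For $i\ne j$, there is a function $\Phi$ of the state, with $|\Phi|\le1$, such that in every state with $Q_i\ge2$,*

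$$E[\Delta(X_i-X_j+\Phi)]\ge2w_0(1-\lambda)(\nu-\lambda)\,\mathbf 1\{i\text{ busy},\ Q_j=0\}. \tag{5}$$

*Proof.* Give node $i$ an infinite backlog. When $Q_i\ge2$, this does not alter the next transition. When away, node $i$ now returns to the competition with probability exactly $\nu$. Node $j$ returns with a state-dependent probability $r\le\nu$, because $\lambda<\nu$.

Set $\Phi=0$ when the pair is in phase. Otherwise, let $\Phi$ be the expected change of $X_i-X_j$ until the pair is next in phase. That time is almost surely finite, and the change is $\pm1$. By construction, the left side of (5) is zero when the pair is out of phase.

Call two states $x$ and $\tilde x$ *mirrored* if they agree on all other nodes and the pair's only competitor is $i$ in $x$ and $j$ in $\tilde x$. The backlog of $j$ may differ between them. We claim that

$$\Phi(x)+\Phi(\tilde x)\ge0. \tag{6}$$

Run a copy of the network from each state. The copies have equally many competitors. We can therefore let the other nodes move identically and let the pair's competitor win in both copies at once. We also let $i$, in the copy where it is away, return whenever $j$ returns in the other copy.

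While the returns agree, the changes of $X_i-X_j$ in the two copies are opposite. The copies either stay mirrored, possibly with roles exchanged, or come into phase together. At the first disagreement, the two accumulated changes sum to $1$. Exactly one of them is odd, so exactly one copy has come into phase. The other changes by a further $\pm1$ before it does. The final sum is thus nonnegative, which proves (6).

Now suppose that the pair is in phase. If both nodes compete, each wins with probability $w(g)$, and the other nodes have the same conditional law in the two cases. By (6), the drift is

$$w(g)\,E[(1+\Phi(\tilde x))+(-1+\Phi(x))]\ge0.$$

If both are away, (6) shows that the drift is

$$\nu(1-r)E[1+\Phi(x)]+r(1-\nu)E[-1+\Phi(\tilde x)]\ \ge\ (\nu-r)E[1+\Phi(x)]\ \ge\ 0.$$

If in addition $Q_j=0$, then $r=\lambda$ and $j$ is still empty in $x$. From $x$, node $i$ wins while $j$ stays empty with probability at least $w_0(1-\lambda)$. Hence $1+\Phi(x)\ge2w_0(1-\lambda)$. ∎

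#### 3) Stability

We use fluid limits [13]. Let $D_i$ count the completions of node $i$, and let $U_j$ count the slots with $Q_j=0$. Take initial states with total backlog $n\to\infty$, and divide time and space by $n$. Increments are bounded, so subsequences converge in law to Lipschitz paths, which we mark with bars. Martingales with bounded increments vanish in the limit by Doob's inequality.

There are constants $C_1,c_1>0$ such that, at almost every time,

$$\bar Q_i'=\lambda-\bar D_i',\qquad \bar D_i'\ge\lambda^*-C_1\max_j\bar U_j', \tag{7}$$

$$\bar D_i'\ge\bar D_j'+c_1\bar U_j'\qquad\text{if }\bar Q_i>0. \tag{8}$$

For (7), let $f_i$ solve the Poisson equation for the completions of node $i$ in the finite saturated chain. Then $D_i+f_i$ has drift $\lambda^*$ whenever no queue is empty, and bounded drift otherwise.

For (8), note that $X_i$ differs by a bounded amount from twice the number of times that $i$ leaves a channel. Hence $\bar X_i=2\bar D_i/\kappa$. Next, a slot in which $i$ competes and $Q_j=0$ is followed, with probability at least $w_0(1-\lambda)$, by one in which $i$ is busy and $Q_j=0$. While $\bar Q_i>0$, slots of the latter kind therefore occur at fluid rate at least $w_0(1-\lambda)\bar U_j'/2$. Summing (5) gives (8).

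Consider a time of differentiability with $\bar Q_i>0$, and put $u=\max_j\bar U_j'$. If $u>0$, a maximizing node $j$ has $\bar Q_j=0$, so $\bar Q_j'=0$ and $\bar D_j'=\lambda$. Whether or not $u=0$, we obtain

$$\bar D_i'\ge\max(\lambda^*-C_1u,\ \lambda+c_1u)\ge\lambda+\epsilon,\qquad \epsilon=\frac{c_1(\lambda^*-\lambda)}{c_1+C_1}.$$

Every fluid limit is therefore empty at time $T=\lceil1/\epsilon\rceil$.

By bounded convergence, from any state with sufficiently large total backlog $n$, the expected squared backlog after $Tn$ slots is at most $n^2/2$. The backlog summed over those slots is $O(n^2)$. Divide time into such intervals, using single slots when $n$ is small. The expected backlog summed over an interval is then at most a constant times the expected decrease of the squared backlog, plus a constant. Telescoping over the first $t$ intervals, which cover at least $t$ slots, proves stability.

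#### 4) Strict inequality

Let $M_C=N$, assume (2), and use the coupling of Theorem 1.

- If $H_t\ne A_t$, buffering makes an unmatched completion with probability at least $a(1-p_c)$.
- If $H_t=A_t\ne\emptyset$, then with probability at least $p_c^2$ both the control channel and a reserved channel are blocked. This gives $H_{t+1}\ne A_{t+1}$.
- If both sets are empty, a common reservation has positive probability.

In any three consecutive slots, an unmatched completion thus has conditional probability bounded away from zero. Hence $\Theta_S<\Theta_B$, and Theorem 3 is proved. ∎

### B. Primary Users with Memory

Theorems 1 and 3 might suggest that buffering always supports more traffic when $M_C\le N$. It does not. A node with a long queue reserves channels far more often than the others, so it is the most likely to land on a newly blocked channel. Waiting there makes its queue longer still.

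Let $W$ be a large multiple of $3$, and divide time into frames of $W^2$ slots. The activity $\mathcal P_W$ has two PUs.

- A wideband PU blocks every channel, except during the first $W$ and the last $W$ slots of each frame. We call these the *first window* and the *last window*.
- A narrowband PU always blocks one data channel, the *trap*. It moves cyclically to the next data channel between the first and second slots of each frame.

The initial trap is uniform, so the data channels are statistically identical.

**Theorem 4.** *Fix $N\ge2$, $M_C\ge2$, $p$, $a$ and $\eta_C$. There are constants $c,C>0$ such that the following hold under $\mathcal P_W$ for all large $W$.*

1. *Both $\Theta_B/N$ and $\Theta_S/N$ are at least $2c/W$.*
2. *Switching is stable for every $\lambda\le c/W$.*
3. *Buffering is unstable for every $\lambda\in[C/W^2,\ c/W]$. With positive probability, one queue grows linearly while all the others are empty at the start of all but a fraction $O(1/W)$ of the frames.*

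Buffering is thus unstable at a fraction $O(1/W)$ of its saturation throughput. In the proof, constants depend only on $N$, $M_C$, $p$, $a$ and $\eta_C$. Define $\gamma$, $\delta$, $c$ and $h$ by

$$\gamma=\frac{a^{2N}(1-p)^{3N}p\,\eta_C}{M_C},\qquad 2^{-9\delta}=1-\frac\gamma4,\qquad c=\frac{\gamma\delta}{2N},\qquad h=\delta W.$$

Then $\delta<1/20$. We assume $\lambda\le c/W$ throughout.

#### 1) Two elementary events

Call a slot *quiet* if nobody sends a request and every packet on an unblocked channel is completed. This has probability at least $(a(1-p))^N$. Under buffering, call the holder of the trap *parked*. Under switching, no node is parked. The following bounds hold conditionally on the past and on all arrivals.

**(S)** *In three consecutive slots of the last window, a given node that initially has a packet and is not parked completes a packet with probability at least $\gamma$.* Take a quiet slot. If the node has not yet completed, let it request alone, receive an unblocked channel, and complete.

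**(T)** *Under buffering, a node with infinite backlog holds the new trap after the third slot of a frame with probability at least $\gamma$.* One quiet slot frees every channel except the old trap, and a second frees the old trap. The node then requests alone and receives the new trap.

Split the last window into $W/3$ triples. At the start of each, at least $N-1$ nodes are not parked. By (S), both saturation throughputs are at least $(N-1)\gamma/(3W)\ge2Nc/W$. This proves part 1.

Under switching, a node that starts a frame with at least $2W$ packets completes at least $\gamma W/3$ of them on average. It receives at most $cW<\gamma W/6$ on average. The drift of $\sum_iQ_i^2$ over a frame is therefore at most $-(\gamma W/3)\sum_iQ_i$ plus a term independent of the state. Telescoping proves part 2.

#### 2) Draining the other queues

Now consider buffering, and give node 1 an infinite backlog. Let $L_n$ be the total backlog of the other nodes at the start of frame $n$. In this step and the next, probabilities are conditional on the history up to that time.

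Let $J$ count the arrivals at the other nodes during the frame. Then $\operatorname{Var}J\le E[J]\le\gamma h/2$, so Chebyshev's inequality gives $P(J>h)=O(1/W)$.

Let $F$ be the event that node 1 is parked at the end of the first window. It then stays parked for the rest of the frame. By (T), $P(F)\ge\gamma$.

Let $Y_k$ be the backlog of the other nodes after $k$ triples of the last window. Thus $Y_0\le L_n+J$ and $Y_{W/3}=L_{n+1}$. Put $\alpha=(1+\lambda)^{3(N-1)}-1=O(1/W)$. On $F$, none of these nodes is parked. For large $W$, (S) therefore gives

$$E[2^{Y_{k+1}}-1\mid\text{past}]\le\alpha+(1+\alpha)\Big(1-\frac\gamma2\Big)(2^{Y_k}-1)\le\alpha+\Big(1-\frac\gamma4\Big)(2^{Y_k}-1).$$

Let $\mathcal G$ be the history before the last window. Iterating, we find that on $F$,

$$E[2^{L_{n+1}}-1\mid\mathcal G]\le2^{Y_0-3h}+O(1/W).$$

Markov's and Jensen's inequalities now give, on $F$,

$$P(L_{n+1}>0\mid\mathcal G)=O(1/W)\quad\text{if }Y_0\le2h, \tag{9}$$

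$$E[L_{n+1}\mid\mathcal G]\le(Y_0-3h)^++2. \tag{10}$$

#### 3) Drift over a frame

Let $V_n=L_n/W+\mathbf 1\{L_n>0\}$, and let $S_n$ count the completions of node 1 in frame $n$.

*Case $L_n>h$.* On $F$, the right side of (10) is at most $L_n+J-h+2$. Off $F$, we use $L_{n+1}\le L_n+J$. For large $W$,

$$E[V_{n+1}-V_n]\le\frac{\gamma h/2-\gamma(h-2)}{W}\le-\frac{\gamma\delta}3.$$

*Case $0<L_n\le h$.* Here $Y_0\le2h$ unless $J>h$. By (9), $P(L_{n+1}=0)\ge\gamma-O(1/W)$. Hence

$$E[V_{n+1}-V_n]\le\frac{\gamma\delta}2-\gamma+O(1/W)\le-\frac{\gamma\delta}3.$$

*Case $L_n=0$.* Compare the network with a copy in which the other nodes receive nothing. Let $\tau$ be the time at which node 1 first holds the new trap in that copy. Since node 1 is alone there, the event used in (T) works in every triple of the first window. Thus $E[\min(\tau,W)]\le3/\gamma$ and $P(\tau>W)\le(1-\gamma)^{W/3}$.

The time $\tau$ is independent of the arrivals at the other nodes. Consequently, except with probability

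$$(1-\gamma)^{W/3}+3N\lambda/\gamma=O(1/W),$$

we have $\tau\le W$ and the two networks agree until $\tau$. In that event $F$ occurs and $S_n\le\tau$. Since always $S_n\le2W$, it follows that $E[S_n]=O(1)$.

By (9), we also have $P(L_{n+1}>0)=O(1/W)$. Using $L_{n+1}\le J$ and the Cauchy–Schwarz inequality,

$$E[L_{n+1}]\le E[J]\,P(L_{n+1}>0)+\sqrt{\operatorname{Var}J\cdot P(L_{n+1}>0)}=O(1).$$

Together, the three cases give

$$E[V_{n+1}-V_n]\le-\frac{\gamma\delta}3\mathbf 1\{L_n>0\}+O(1/W),\qquad E[S_n]\le O(1)+2W\,\mathbf 1\{L_n>0\}. \tag{11}$$

#### 4) Starvation

For fixed $W$, both $S_n$ and the increments of $V_n$ are bounded, and $V_n\ge0$. Apply the strong law for martingales to the first inequality in (11). Almost surely, the upper long-run fraction of frames with $L_n>0$ is $O(1/W)$. The second inequality then gives

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}S_k\le C_0\quad\text{almost surely},$$

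where $C_0$ depends on neither $W$ nor $\lambda$.

Take $C=C_0+1$ and $\lambda\ge C/W^2$. Arrivals minus completions at node 1 grow linearly, so their infimum over time is almost surely finite. Start the real network at a frame boundary with $b$ packets at node 1, no other packets and no reservations. For large $b$, there is a positive probability that node 1 never empties, and the network then follows the one just analyzed. This starting state is reachable from the empty state, which proves part 3. ∎

## VI. Numerical Examples

All values in this section are computed from closed forms.

### A. Impact of the Number of Channels

Take $N=2$, $p_c=1/2$ and a uniform list. With two data channels and under (2), switching never has the higher saturation throughput, however long the PUs stay. With three data channels, the limit (4) is $(11/8)/(5/8)=2.2$ in favor of switching.

### B. Impact of the Channel List

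The threshold for ranked lists in Theorem 1 cannot be lowered. Let $2\le M_C\le N$, $g=N-M_C$ and $p<1/(g+2)$, so that $s(g+2)>s(g+1)$. Rank channel 1 first. Leave it and the control channel unblocked, and block the other channels permanently.

Under buffering, all blocked channels are eventually reserved. A completion on channel 1 is then followed by a handover with probability $s(g)$, and otherwise by a competition among $g+1$ nodes. Thus

$$\frac1{\Theta_B}=\frac1a+\frac{1-s(g)}{s(g+1)}.$$

Now let one node give up its channel whenever channel 1 is the only free channel. Channel 1 is then contested by $g+2$ nodes. As $a\to0$, the vacated channel is reserved again before the next completion with probability tending to one. The mean time between completions becomes

$$\frac1a+\frac{1-s(g)+o(1)}{s(g+2)}.$$

For small $a$, this rule beats buffering although (2) holds.

### C. Impact of the Medium Access Probability

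Condition (2) cannot simply be deleted from Theorem 1. Take $N=M_C=2$, $\eta_C=1$, $a=1/2$ and no PUs. Under buffering, the stationary probabilities of $0$, $1$ and $2$ reservations are proportional to

$$\frac{3-2p}{12p(1-p)},\qquad1,\qquad\frac{2p}3.$$

Under the rule that one node leaves whenever both hold channels, the probabilities of retaining $0$ and $1$ channels are proportional to $1$ and $4p$. At $p=0.99$, the throughputs are $0.113$ for buffering and $0.399$ for this rule. The rule wins because it prevents simultaneous completions, which would be followed by a long run of collisions.

## VII. Conclusion

With random channel assignment and under (2), buffering maximizes the saturation throughput against every PU activity when $M_C\le N$. This guarantee fails for every $M_C>N$. Channel memory matters instead when one passes from saturation to queues. For memoryless channels and $M_C\ge N$, the saturation throughput determines the stability threshold. Under suitable periodic activity, buffering can have at least the saturation throughput of switching and yet have infinite mean delay at loads that switching supports.

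Three questions remain open. We have not ordered the mean delays when both protocols are stable. Theorem 3 does not cover $M_C<N$, where a busy node and an empty node affect the others differently. Finally, the activity in Theorem 4 is correlated across channels, and we do not know whether starvation can occur on independent, identical two-state Markov channels.

## References

[1] A. Azarfar, J.-F. Frigon, and B. Sansò, "Delay analysis of multichannel opportunistic spectrum access MAC protocols," arXiv:1403.7192, 2014.

[2] P. Pawełczak, S. Pollin, H.-S. W. So, A. Bahai, R. V. Prasad, and R. Hekmat, "Performance analysis of multichannel medium access control algorithms for opportunistic spectrum access," *IEEE Trans. Veh. Technol.*, vol. 58, 2009.

[3] J. Park, P. Pawełczak, and D. Čabrić, "Performance of joint spectrum sensing and MAC algorithms for multichannel opportunistic spectrum access ad hoc networks," arXiv:0910.4704, 2009.

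[4] A. Azarfar, J.-F. Frigon, and B. Sansò, "Priority queueing models for cognitive radio networks with traffic differentiation," arXiv:1203.6413, 2012.

[5] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multi-channel opportunistic access," arXiv:0811.0637, 2008.

[6] Y. Liu and M. Liu, "To stay or to switch: Multiuser dynamic channel access," arXiv:1309.3704, 2013.

[7] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, vol. 15, 1979.

[8] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[9] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden, and A. Proutière, "Insensitivity and stability of random-access networks," *Perform. Eval.*, vol. 67, 2010.

[10] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

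[11] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[12] Z. Artstein, "Distributions of random sets and random selections," *Israel J. Math.*, vol. 46, 1983.

[13] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.
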